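# In What Order Does SGD Sharpen a Deep Network? An Exactly Solvable Cascade

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Beneventano, Chuang and Ziyin showed that the minimal-fluctuation solution of a depth-$D$ linear network is sharp when the label noise has a large condition number $\kappa$. In their formula, $D-1$ layers contribute equal shares of the sharpness. We ask whether these shares are acquired together, and prove that they are not. We solve the fluctuation-minimizing dynamics as $\kappa\to\infty$, uniformly over late times, for square networks with one nearly noiseless output direction. The data matrices need not commute, and training may start at any global minimum. The sharpness first grows like $t^{1-2^{1-D}}$. It then climbs a staircase of $D-1$ equal steps, one layer at a time from input to output, at times $\dots,\kappa^{8/15},\kappa^{4/7},\kappa^{2/3},\kappa$. Each step has an explicit shape that depends on neither the data nor the initialization. Every step but the last overshoots, so a single run alternates between sharpening and flattening. In this limit the peak sharpness exceeds the final sharpness if and only if $D\ge9$, and their ratio grows exponentially with depth.

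## 1 Introduction

After SGD reaches a manifold of global minima, its noise keeps moving the parameters along that manifold and changes the curvature of the loss [1, 2, 3]. Xu et al. [4] computed the endpoint of this motion for deep linear networks, assuming that SGD minimizes its gradient fluctuation. The endpoint is sharp when some output direction carries much less label noise than the others. They leave the dynamics open.

Their formula has a striking symmetry: the Hessian blocks of the first $D-1$ layers all have the same trace. One might therefore expect these layers to sharpen together, on a single time scale, until they reach the predicted level. We show that the symmetry holds only at the end. Our contributions are:

1. We give the sharpness of each of these layers as a function of time, with exact constants, as $\kappa\to\infty$ (Theorem 1).
2. We derive three effects that the endpoint does not reveal:
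   - (a) the layers saturate in a fixed order, on $D-1$ different time scales;
   - (b) the sharpness falls at least $D-2$ times along the way, and its peak exceeds its limit by a factor exponential in $D$;
   - (c) the interior layers, which end as multiples of orthogonal matrices, first grow to norms polynomial in $\kappa$.

## 2 Together or one at a time?

**Equal shares.** The curvature of a layer is the size of its input multiplied by the gain from its output to the prediction. At the solution of [4], the first layer shrinks the low-noise feature, the interior layers pass it on, and the last layer amplifies it. All $D-1$ layers below the last see the same amplifier, which is why their shares agree.

**A slow amplifier.** The last layer is expensive to grow. The imbalance $W_{k+1}^TW_{k+1}-W_kW_k^T$ is conserved by gradient flow on the loss [5], and only the noise changes it [6]. Along the low-noise feature, the force that increases this imbalance is proportional to the variance of the feature. As the amplifier grows, the feature entering it shrinks and the force weakens.

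**Temporary amplifiers.** Meanwhile the interior layers grow as well. Their gains multiply, so the lowest layers become sharp long before the last layer is ready. These gains must later be undone, and undoing them produces the overshoots.

## 3 An exactly solvable cascade

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_*$ is the nuclear norm. Constants $c,C>0$, and those implicit in $O$ and $\asymp$, may depend on the depth, the fixed data and the initialization. They do not depend on the time $t$ or the small noise level $\sigma$. The symbol $o(1)$ denotes a quantity that vanishes as $t\to\infty$ and $\sigma\to0$ jointly, with no relation imposed between the two.

### 3.1 Model and loss function

Let $d,D\ge2$, and let $\theta=(W_1,\dots,W_D)$ with $W_k\in\mathbb R^{d\times d}$. The loss on one example is
$$\ell=\tfrac12\|Vx+\epsilon-W_D\cdots W_1x\|^2 .$$
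The teacher $V$ is invertible. The input $x$ and the noise $\epsilon$ are independent and centered, with covariances $\Sigma_x\succ0$ and
$$\Sigma_\epsilon=\Sigma_0+\sigma^2\phi\phi^T .$$
Here $\Sigma_0\succeq0$ is fixed, and its kernel is spanned by the unit vector $\phi$, which we call the *quiet direction*. The condition number of $\Sigma_\epsilon$ is $\kappa\asymp\sigma^{-2}$. The global minima of $L=\mathbb E\ell$ form the manifold $\mathcal M=\{W_D\cdots W_1=V\}$.

### 3.2 Sharpness

For $0\le k\le D$, put $A_k=W_D\cdots W_{k+1}$ and $B_k=W_k\cdots W_1$, with empty products equal to $I$. Define
$$R_k=A_k^T\Sigma_\epsilon A_k,\qquad P_k=B_k\Sigma_xB_k^T,\qquad \alpha_k=\operatorname{Tr}R_k,\qquad\beta_k=\operatorname{Tr}P_k .$$
On $\mathcal M$, the sharpness $T=\operatorname{Tr}\nabla^2L$ and the fluctuation $S=\mathbb E\|\nabla\ell\|^2$ are sums over layers:
$$T=\sum_{k=1}^DT_k,\quad T_k=\|A_k\|^2\beta_{k-1};\qquad S=\sum_{k=1}^DS_k,\quad S_k=\alpha_k\beta_{k-1}.$$
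The Hessian has rank $d^2$ there, so its largest eigenvalue lies between $T/d^2$ and $T$ at every depth.

Let $\tau_\sigma=\|\Sigma_\epsilon^{1/2}V\Sigma_x^{1/2}\|_*$ and $r_\sigma=\big(\tau_\sigma^2/(\operatorname{Tr}\Sigma_\epsilon\operatorname{Tr}\Sigma_x)\big)^{1/D}$. By Theorem 1 of [4], for $\sigma>0$ every minimizer of $S$ on $\mathcal M$ has sharpness
$$T_\infty=\frac{\tau_\sigma}{r_\sigma}\left((D-1)\operatorname{Tr}\!\Big[\Sigma_\epsilon^{-1}\big(\Sigma_\epsilon^{1/2}V\Sigma_xV^T\Sigma_\epsilon^{1/2}\big)^{1/2}\Big]+\frac{d\,\tau_\sigma}{\operatorname{Tr}\Sigma_\epsilon}\right).\tag{1}$$

### 3.3 Minimal Fluctuation Flow

Fix any $\theta_0\in\mathcal M$, independent of $\sigma$. We study
$$\dot\theta=-\tfrac14\operatorname{grad}_{\mathcal M}S(\theta),\qquad\theta(0)=\theta_0,\tag{2}$$
where $\operatorname{grad}_{\mathcal M}$ is the Euclidean gradient projected onto the tangent space. The following lemma connects (2) to SGD. It is a consequence of the epoch expansion of Smith et al. [7] and the limit theorem of Li, Wang and Arora [3].

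**Lemma 1.** *Let the training set consist of all pairs $(x,Vx+\epsilon)$, with $x$ and $\epsilon$ ranging over finite sets with the moments above. Run SGD from $\theta_0$ with batch size one and learning rate $\eta$. Assume that either*

*(a) the training set is reshuffled uniformly at random in each epoch; or*

*(b) examples are drawn independently, and $V$, $\Sigma_x$, $\Sigma_\epsilon$ and the initial layers are diagonal.*

*Then, for fixed $\sigma$ and $t$, iterate number $\lfloor t/\eta^2\rfloor$ converges in probability to $\theta(t)$ as $\eta\to0$.*

### 3.4 Main Result

Write $\tau=\tau_0$, $r=r_0$ and $\nu=\|\Sigma_x^{-1/2}V^{-1}\phi\|^{-1}$. The data enter only through a unit of sharpness, a rate, and a small parameter:
$$T_\circ=\frac{\tau^2}{r\operatorname{Tr}\Sigma_0},\qquad\lambda=\frac{\nu^2\operatorname{Tr}\Sigma_0}{2r^2},\qquad\delta=\frac{\tau\sigma}{\nu\operatorname{Tr}\Sigma_0}\asymp\kappa^{-1/2}.$$
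Let $p_m=1-2^{-m}$ for $m\ge0$. For $m\ge1$, put $\gamma_m=p_{m-1}/p_m$ and define
$$\xi_m(t)=\frac{4^m}{2^m-1}\,\delta^2t^{2p_m},\qquad F_m(\xi)=\left(\int_0^\xi(\xi/v)^{\gamma_m}e^{v-\xi}\,dv\right)^{1/2}.$$
These profiles satisfy
$$F_m(\xi)^2\sim(2^m-1)\xi\quad(\xi\to0),\qquad F_m(\xi)\to1\quad(\xi\to\infty).\tag{3}$$

**Theorem 1.** *For every $\theta_0\in\mathcal M$, the flow (2) exists for all time, $T_D=O(1)$, and*
$$\boxed{\;T_{D-m}(t)=(1+o(1))\,\frac{T_\circ}{\delta}\,F_m\big(\xi_m(\lambda t)\big),\qquad m=1,\dots,D-1.\;}\tag{4}$$
*That is, for each $\varepsilon>0$ there are $t_0,\sigma_0>0$ such that the relative error is at most $\varepsilon$ for all $t\ge t_0$ and $0<\sigma\le\sigma_0$. For fixed $\sigma>0$, $T(t)\to T_\infty$ as $t\to\infty$.*

In particular $T_\infty\sim(D-1)T_\circ/\delta$. For the worked example of [4], where $V=\Sigma_x=I_2$ and $\Sigma_\epsilon=\operatorname{diag}(1,\sigma^2)$, the constants are $T_\circ=2^{1/D}$, $\lambda=2^{2/D-1}$ and $\delta=\sigma$. All proofs are in the appendix.

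## 4 Insights

**A Power Law Followed by a Staircase.** Put $\chi_m=2^{m-1}/(2^m-1)$, so that $\chi_1,\chi_2,\ldots=1,\frac23,\frac47,\frac8{15},\ldots$

**Corollary 1.** *Let $\kappa\to\infty$. If $1\ll t\ll\kappa^{\chi_{D-1}}$, then*
$$T(t)\sim2^{D-1}T_\circ(\lambda t)^{1-2^{1-D}}.\tag{5}$$
*If $\chi>0$ is not one of $\chi_1,\dots,\chi_{D-1}$, then*
$$\frac{T(\kappa^\chi)}{T_\infty}\to\frac{\#\{1\le m\le D-1:\chi_m<\chi\}}{D-1}.$$

Layer $k$ acquires its share at a time of order $\kappa^{\chi_{D-k}}$. Depth moves the first step from $\kappa$ toward $\sqrt\kappa$, while the last step always takes time of order $\kappa$.

The law (5) does not involve $\kappa$. Xu et al. observed that measured sharpness levels off at large $\kappa$, and attributed this to the finite training horizon. In the linear model, (5) gives the height of that plateau.

**Sharpening and Flattening Alternate.** The last step, $F_1(\xi)=\sqrt{1-e^{-\xi}}$, is monotone. The others are not. Let $F_m^*=\sup_\xi F_m(\xi)$.

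**Corollary 2.** *For $m\ge2$,*
$$1<\frac{2^m-1}{e}\le(F_m^*)^2\le\frac{2^m-1}{e}+2.\tag{6}$$
*Hence, for large $\kappa$, there are $D-2$ separate intervals over which $T$ falls by a fixed fraction of $T_\infty$, each followed by another rise. Moreover,*
$$\Omega_D:=\lim_{\kappa\to\infty}\frac{\sup_tT(t)}{T_\infty}=1+\max_{1\le m\le D-1}\frac{F_m^*-m}{D-1}.$$
*We have $\Omega_D=1$ for $D\le8$ and $\Omega_D>1$ for $D\ge9$. As $D\to\infty$, $\Omega_D\sim2^{(D-1)/2}/(\sqrt e\,D)$.*

The fluctuation $S$ decreases throughout, and the loss is constant. Yet the same run appears to seek sharpness or flatness depending on when it is observed. The final curvature also fails to control the curvature along the way: the largest Hessian eigenvalue overshoots by an asymptotic factor of at least $\Omega_D/d^2$.

**Interior Layers Grow and Then Shrink.** At the endpoint, each interior layer is $\sqrt{r_\sigma}$ times an orthogonal matrix [4, 8]. Its norm is therefore bounded as $\kappa\to\infty$, but only at the endpoint.

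**Corollary 3.** *For $2\le m\le D-1$,*
$$\sup_t\|W_{D-m+1}(t)\|^2\asymp\kappa^{1/(2^{m+1}-2)}.$$

This holds even if the interior layers are initialized as $\sqrt r$ times orthogonal matrices.

## 5 General Mechanism

The proof has two parts. We reduce the matrix flow to a scalar system with controlled errors, and then solve every system of that form. Below, $a_k$ is the normalized variance of the quiet feature after layer $k$, and $b_k$ is the normalized squared gain of layer $k$.

**Definition 1.** A *cascade* is a family of positive functions $a_1,\dots,a_{D-1},b_2,\dots,b_D$, continuous in $(t,\delta)\in[1,\infty)\times[0,\delta_0]$ and $C^1$ in $t$, with the following properties. We set $a_D=1$.

- **(C1)** For $k<D$, $a_k=o(1)$ and $b_k=a_k/a_{k-1}$. Also $b_D=(1+o(1))/a_{D-1}$.
- **(C2)** There is $\iota=\iota(t,\delta)\ge0$ with $\int_t^\infty\iota=o(1)$ such that the following holds for each $c>0$ and $2\le k\le D$. At all large times at which $b_j\ge c$ for every $j>k$,
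$$\dot b_k=2\sum_{j<k}\Big(a_j-\frac{\delta^2}{a_j}\Big)+o(1)\sum_{j<k}\Big(a_j+\frac{\delta^2}{a_j}\Big)+O\big((1+b_k)\iota\big).\tag{7}$$
The error bounds may depend on $c$.

**Proposition 1.** *In the time variable $\lambda t$, the flow (2) gives rise to a cascade with $T_k=(1+o(1))T_\circ/a_k$ for $k<D$.*

**Theorem 2.** *Every cascade satisfies $a_{D-m}(t)=(1+o(1))\,\delta/F_m(\xi_m(t))$ for $1\le m\le D-1$. At $\delta=0$, the profile is understood as its limit $2^{-m}t^{-p_m}$.*

Informally, the exponents arise as follows. Before saturation, $\dot b_{k+1}\approx2a_k=2a_{k+1}/b_{k+1}$. Thus $\int a_k\approx(\int a_{k+1})^{1/2}$, so each layer takes one more square root of $t$.

The overshoot has an equally simple source. After $a_k$ reaches its equilibrium $\delta$, the variable $a_{k+1}$ keeps decreasing, so $b_{k+1}=a_{k+1}/a_k$ has to decrease too. By (7) this requires $a_k<\delta$, which puts $T_k$ above its final value.

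## 6 Related Works

**Minimal fluctuation.** The fluctuation penalty for SGD is derived in [7, 9]. Ziyin et al. [6] found the equation by which noise changes the layer imbalance, which is the symmetric part of our (8). The minimizers for deep linear networks are described in [8], and their sharpness is computed in [4], the closest work to ours. Arditi et al. [10] also find that anisotropy ends up in the boundary layers. Theorem 1 supplies the path to these equilibria.

**Dynamics along minima.** The slow motion of SGD near minima is analyzed in [1, 2, 3]. Stéphanovitch and Stromme [11] prove that the resulting flow reaches the flattest solution in two-layer matrix sensing. There the flow is gradient descent on $T$ itself, so neither sharpening nor overshoot can occur.

**Stages and sharpening in linear networks.** Deep linear networks learn the singular modes of a teacher in stages [12], and [13] studies this regime under SGD. Those stages are indexed by modes and lower the loss. Ours are indexed by layers, concern one mode, and occur at constant loss. They also differ from sharpening during fitting [14, 15]. The reversals in Corollary 2 persist as $\eta\to0$, unlike oscillations at the edge of stability [14].

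## 7 Conclusion

The factor $D-1$ in the equilibrium sharpness (1) counts $D-1$ separate events. We determined their order, times and shapes, and showed that the sharpness along the way can far exceed its final value.

The result has several limitations. We take $\eta\to0$ first, and then $\kappa\to\infty$ at fixed depth. The exponents $\chi_m$ accumulate geometrically at $1/2$, so resolving all steps requires $\log\kappa$ to be large compared with $2^D$. The threshold $D=9$ is therefore an asymptotic statement, and we report no experiments. We treat square layers and one quiet direction. Finally, independent sampling can produce non-gradient drift [2, 3], and we make no claim about it outside Lemma 1(b).

## A Theory

### A.1 Proof of Lemma 1

Let $J$ be the Jacobian of $\theta\mapsto W_D\cdots W_1\Sigma_x^{1/2}$. On $\mathcal M$ all layers are invertible, so $J$ is onto. The Hessian $H=J^TJ$ thus vanishes on the tangent space and is positive definite on the normal space. In particular, gradient flow on $L$ attracts a neighborhood of $\mathcal M$ to $\mathcal M$. Global existence of (2) is proved in Lemma 2 below.

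**(a)** Let $N$ be the number of examples. Let $\Pi$ be the nearest-point projection onto $\mathcal M$, in a thin tube around $\theta([0,t])$. An epoch in the order $\pi$ maps $\theta$ to
$$\theta^+=\theta-N\eta\nabla L+\eta^2\sum_{i<j}\nabla^2\ell_{\pi(j)}\nabla\ell_{\pi(i)}+O(\eta^3).$$
Hence $\|\theta^+-\Pi\theta\|\le(1-c\eta)\|\theta-\Pi\theta\|+C\eta^2$, and the distance to $\mathcal M$ stays $O(\eta)$. It follows that $\theta^+-\theta=O(\eta^2)$, and that the component of $\nabla L(\theta)$ tangent at $\Pi\theta$ is $O(\eta^2)$. Up to $O(\eta^3)$, the increment $\Pi\theta^+-\Pi\theta$ is therefore the tangential part of the second-order term, evaluated at $\Pi\theta$.

Since $\sum_i\nabla\ell_i=0$ on $\mathcal M$, the mean of that term over $\pi$ is
$$-\frac{\eta^2}2\sum_i\nabla^2\ell_i\nabla\ell_i=-\frac{N\eta^2}4\nabla S.$$
So the projected iterates follow an Euler scheme for (2) with step $N\eta^2$, martingale errors $O(\eta^2)$ and other errors $O(\eta^3)$. Over $O(\eta^{-2})$ epochs, Doob's and Gronwall's inequalities bound the maximal deviation before exit from the tube by $O(\eta)$ in $L^2$. The exit probability therefore tends to zero. Motion within an epoch is $O(\eta)$.

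**(b)** On $\mathcal M$ the gradient covariance is $J^T\mathcal EJ$, where $\mathcal EZ=\Sigma_\epsilon Z$. It is supported on the normal space. In this situation Theorem 4.6 of [3] states that SGD converges to the solution of the following ODE, provided that solution is global. The velocity has component $-\frac12\operatorname{Tr}(\mathcal C\,\partial_vH)$ along each tangent vector $v$, where $\mathcal C$ is supported on the normal space and solves $H\mathcal C+\mathcal CH=J^T\mathcal EJ$.

At a diagonal network, $JJ^T$ acts entrywise and commutes with $\mathcal E$. Hence $\mathcal C=\frac12J^T\mathcal E(JJ^T)^{-1}J$, and
$$\operatorname{Tr}(\mathcal C\,\partial_vH)=\operatorname{Tr}(J^T\mathcal E\,\partial_vJ)=\tfrac12\partial_vS.$$
The ODE thus agrees with (2) at diagonal networks. The flow (2) preserves these networks, because conjugating all layers by a diagonal sign matrix is an isometry of $\mathcal M$ that preserves $S$. ∎

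### A.2 Global estimates

From now on $\sigma\ge0$ is small, and $\sigma=0$ is allowed. For $1\le k<D$ put
$$\mu_k=\alpha_{k+1}P_k-\beta_{k-1}R_k.$$
For any matrix $X$, varying $(W_k,W_{k+1})$ in the direction $(XW_k,-W_{k+1}X)$ is tangent to $\mathcal M$ and changes $S$ at rate $2\langle X,\mu_k\rangle$. Pairing (2) with these directions gives
$$W_{k+1}^T\dot W_{k+1}-\dot W_kW_k^T=\tfrac12\mu_k.\tag{8}$$

**Lemma 2.** *The flow (2) is global, and $\alpha_k,\beta_k\asymp1$. With $\iota=t^{1/4}\|\dot\theta\|^2$, for $t\ge1$,*
$$\int_t^\infty\iota\le Ct^{-1/4},\qquad\|\mu_k\|\,\|\dot\theta\|\le C\iota,\qquad\mu_k=o(1).$$
*For $0\le k<D$, we have $\beta_k=r^{k+1-D}T_\circ+o(1)$ and $\alpha_{k+1}=r^{D-1-k}\operatorname{Tr}\Sigma_0+o(1)$.*

*Proof.* **Step 1: Traces.** The matrix $P_kR_k$ is similar to $\Sigma_xV^T\Sigma_\epsilon V$. So $\|P_k^{1/2}R_k^{1/2}\|_*=\tau_\sigma$ and $\alpha_k\beta_k\ge\tau_\sigma^2\ge c$. Also $\alpha_k\beta_{k-1}\le S(\theta_0)\le C$. Alternate these two inequalities, starting once from the constant $\beta_0$ and once from the constant $\alpha_D$. This bounds all $\alpha_k,\beta_k$ above and below.

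**Step 2: Weights.** By (8), $Q_k=W_{k+1}^TW_{k+1}-W_kW_k^T$ satisfies $\dot Q_k=\mu_k$. Dropping two nonpositive terms,
$$\frac d{dt}\tfrac12\|Q_k\|^2=\langle Q_k,\mu_k\rangle\le\alpha_{k+1}\beta_{k+1}+\alpha_{k-1}\beta_{k-1}\le C.$$
On $\mathcal M$ we have $\|\theta\|^2\le C(1+\max_k\|Q_k\|)$. Otherwise a sequence of points $\theta/\|\theta\|$ would converge to a nonzero network with all $Q_k=0$ and $B_D=0$. But $Q_k=0$ for all $k$ implies $B_D^TB_D=(W_1^TW_1)^D$ and equal layer norms, so that network is zero. Consequently $\|\theta\|^2\le C\sqrt{1+t}$, and the flow is global. By (8), $\|\mu_k\|\le Ct^{1/4}\|\dot\theta\|$ for $t\ge1$.

**Step 3: The fluctuation gap.** Put $\Lambda=\tau_\sigma^2/r_\sigma$. Then
$$\prod_{k=1}^DS_k=\Lambda^D\prod_{k=1}^{D-1}\frac{\alpha_k\beta_k}{\tau_\sigma^2},\tag{9}$$
so $G:=S-D\Lambda\ge0$ by the AM–GM inequality. We show that $G\le C\max_k\|\mu_k\|$. Bounds of this type are known in non-commutative optimization [17]; here is a direct proof.

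Take $X=\alpha_{k+1}P_k$ and $Y=\beta_{k-1}R_k$. Minimizing over orthogonal $U$ gives
$$\min_U\|X^{1/2}-Y^{1/2}U\|^2=\big(\sqrt{S_{k+1}}-\sqrt{S_k}\big)^2+2\sqrt{S_kS_{k+1}}\Big(1-\frac{\tau_\sigma}{\sqrt{\alpha_k\beta_k}}\Big).\tag{10}$$
The Powers–Størmer inequality [16] states that $\|X^{1/2}-Y^{1/2}\|^2\le\|X-Y\|_*$ for $X,Y\succeq0$. Hence $\alpha_k\beta_k=\tau_\sigma^2+O(\|\mu_k\|)$. Also $S_{k+1}-S_k=\operatorname{Tr}\mu_k$. By (9), every $S_k$ equals $\Lambda+O(\max_j\|\mu_j\|)$, which proves the bound.

**Step 4: Decay.** We now have $\dot G=-4\|\dot\theta\|^2\le-cG^2/\sqrt t$. Therefore $G\le Ct^{-1/2}$ and $\int_t^\infty\|\dot\theta\|^2\le Ct^{-1/2}$. Summing over dyadic intervals gives the bound on $\int_t^\infty\iota$.

Since $G=o(1)$, (9) and the equality case of AM–GM force $S_k=\Lambda+o(1)$ and $\alpha_k\beta_k=\tau^2+o(1)$ for $1\le k<D$, and also $S_D=\Lambda+o(1)$. So (10) is $o(1)$, and hence $\mu_k=X-Y=o(1)$. Finally,
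$$\beta_{D-1}=S_D/\alpha_D=T_\circ+o(1),\qquad\beta_k/\beta_{k-1}=\alpha_k\beta_k/S_k=r+o(1).$$
Together with $\alpha_{k+1}=S_{k+1}/\beta_k$, these give the stated limits. ∎

### A.3 Proof of Proposition 1

**Step 1: The quiet feature.** Let $s^2$ be the smallest eigenvalue of $\Sigma_x^{1/2}V^T\Sigma_\epsilon V\Sigma_x^{1/2}$. It is simple, and the other eigenvalues are at least $c$. Choose its unit eigenvector $\psi$ continuously in $\sigma$, with $\psi=\nu\Sigma_x^{-1/2}V^{-1}\phi$ at $\sigma=0$. First-order perturbation gives $s^2=(1+o(1))\nu^2\sigma^2$.

Define
$$z_k=B_k\Sigma_x^{1/2}\psi,\qquad y_k=B_k^{-T}\Sigma_x^{-1/2}\psi .$$
Then $y_k^Tz_k=1$, $W_kz_{k-1}=z_k$ and $W_k^Ty_k=y_{k-1}$. For $k=0$ and $k=D$ these vectors are constant in time, and $\|z_D\|=\nu+o(1)$. Furthermore,
$$R_kz_k=s^2y_k,\qquad P_k=z_kz_k^T+P_k',\qquad P_k'\succeq0,\quad\ker P_k'=\mathbb Ry_k.$$
The product $P_k'R_k$ has the $d-1$ other eigenvalues above, and $R_k\preceq CI$. Thus the eigenvalues of $P_k'$ on $y_k^\perp$ lie in $[c,C]$. Since $W_kP_{k-1}'W_k^T=P_k'$,
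$$W_k\text{ maps }y_{k-1}^\perp\text{ into }y_k^\perp\text{ with norm at most }C.\tag{11}$$

**Step 2: Alignment.** Write $u_k=\|y_k\|^{-2}$, $n_k=y_k/\|y_k\|$ and $z_k=\sqrt{u_k}(n_k+\omega_k)$, where $\omega_k\perp n_k$. Let $1\le k<D$. The component of $\mu_k(n_k+\omega_k)$ orthogonal to $n_k$ is
$$\alpha_{k+1}\big(P_k'+\|z_k\|^2I\big)\omega_k .$$
So $\|\omega_k\|\le C\|\mu_k\|(1+\|\omega_k\|)$. By Lemma 2, for large $t$ and small $\sigma$,
$$\omega_k=o(1),\qquad\|\omega_k\|\,\|\dot\theta\|\le C\iota.\tag{12}$$
We also have the exact identity
$$z_k^T\mu_ky_k=\alpha_{k+1}u_k(1+\|\omega_k\|^2)-\beta_{k-1}s^2/u_k.\tag{13}$$
Its left side equals $(n_k+\omega_k)^T\mu_kn_k=o(1)$, so $u_k=o(1)$.

Set
$$a_k=r^{D-k}u_k/\nu^2,\qquad b_k=a_k/a_{k-1}\quad(k<D),\qquad b_D=\|W_D\|^2/r.$$
The projection $I-z_ky_k^T$ is bounded and has range $y_k^\perp$. By (11), $A_k=z_Dy_k^T+O(1)$, and so $\|A_k\|^2=(1+o(1))\nu^2/u_k$. With Lemma 2, this proves (C1) and $T_k=(1+o(1))T_\circ/a_k$. Continuity in $\delta$ follows from the continuous dependence of (2) on $\sigma$.

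**Step 3: The driving force.** Put $h_k=2z_k^T\dot W_ky_{k-1}$. Multiplying (8) by $z_k^T$ on the left and $y_k$ on the right gives $h_{k+1}-h_k=z_k^T\mu_ky_k$. Insert the limits of Lemma 2 into (13), and use $\sigma^2T_\circ=2\lambda r\delta^2$. This yields
$$h_{k+1}-h_k=2\lambda r\big[(1+o(1))a_k-(1+o(1))\delta^2/a_k\big].$$
At the bottom of the chain,
$$|h_1|\le C\sqrt{u_1}\,\|\dot\theta\|\le C(t^{-1/4}u_1+\iota).$$
Summing, $h_k/(\lambda r)$ has the form of the right side of (7). It remains to compare $h_k$ with $r\dot b_k$.

**Step 4: The moving directions.** Let $w_k=\sqrt{u_k/u_{k-1}}$, so that $W_k^Tn_k=w_kn_{k-1}$. Differentiate this identity and project onto $n_{k-1}^\perp$. By (11),
$$w_k\|\dot n_{k-1}\|\le\|\dot W_k\|+C\|\dot n_k\|.$$
Fix $2\le k<D$ and suppose that $b_j\ge c$ for $j>k$. Then $w_{k+1},\dots,w_D$ are bounded below. Since $\dot n_D=0$, downward induction gives $\|\dot n_k\|\le C\|\dot\theta\|$.

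Projecting the same derivative onto $n_{k-1}$ gives
$$\dot w_k=n_k^T\dot W_kn_{k-1}+\dot n_k^TW_kn_{k-1}.$$
Here $W_kn_{k-1}=w_k(n_k+\omega_k)-W_k\omega_{k-1}$ and $\dot n_k\perp n_k$. By (11) and (12), the last term is $O((1+w_k)\iota)$. Since $h_k=2w_k(n_k+\omega_k)^T\dot W_kn_{k-1}$ and $w_k^2=rb_k$,
$$r\dot b_k=h_k+O\big((1+b_k)\iota\big).$$

For the last layer, $W_D=z_Dy_{D-1}^T+O(1)$ gives $r\dot b_D=h_D+O(\|\dot\theta\|)$. This error also has the permitted form, because
$$\|\dot\theta\|\le t^{-1/4}a_{D-1}+\iota/a_{D-1}.$$
Changing the time variable to $\lambda t$ proves (C2). ∎

### A.4 Proof of Theorem 2

Throughout, $m=D-k$. Let $\bar a_k=\delta/F_m(\xi_m)$ be the claimed profile, and let $\bar a_D=1$. By (3),
$$\bar a_k\asymp E_k:=\delta+t^{-p_m}.$$

**Step 1: The case $\delta=0$.** Suppose that $b_j\to\infty$ for all $j>k$. Then (7) holds for $b_k$ at all large times, and its last term is removed by an integrating factor with a finite positive limit. This gives a dichotomy. If $\sum_{j<k}a_j$ is integrable, then $b_k$ is bounded. Otherwise $b_k\sim2\int_1^t\sum_{j<k}a_j\to\infty$.

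We claim that every $b_k$ tends to infinity. This holds for $b_D$ by (C1). If $k<D$ were the largest index for which it failed, then $a_1,\dots,a_{k-1}$ would be integrable and $b_k$ bounded. Then $a_k=b_ka_{k-1}$ would be integrable too, and $b_{k+1}$ would be bounded, a contradiction.

It follows that $a_{k-1}=o(a_k)$. With $I_k=\int_1^ta_k$, we get $b_{k+1}\sim2I_k\to\infty$. Therefore
$$\frac d{dt}I_k^2=2I_ka_k\sim a_{k+1},\qquad\text{so}\qquad I_k^2\sim I_{k+1}.$$
Starting from $I_D\sim t$, we obtain $I_k\sim t^{2^{-m}}$ and $a_k\sim a_{k+1}/(2I_k)\sim2^{-m}t^{-p_m}$.

**Step 2: A first violation.** Let $\Delta(t,\delta)=\max_k|\log(a_k/\bar a_k)|$, and fix $\varepsilon\in(0,1)$. By Step 1, choose $t_0$ with $\Delta(t,0)\le\varepsilon/2$ for $t\ge t_0$. We claim that $\Delta(t,\delta)<\varepsilon$ for all $t\ge t_0$ and all small $\delta$.

If not, there are $\delta_n\downarrow0$ and first times $t_n>t_0$ with $\Delta(t_n,\delta_n)=\varepsilon$. By continuity, $t_n\to\infty$. We will show that $\Delta(t_n,\delta_n)\to0$ along a subsequence, a contradiction. Write $\delta=\delta_n$. Constants may now depend on this sequence.

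On $[t_0,t_n]$ we have $a_k\asymp E_k$. The sequence $E_k$ is increasing in $k$. It is also log-convex, being a sum of two log-convex sequences. Thus, at large times, $b_k\asymp E_k/E_{k-1}\ge1$ and $b_k\le Cb_{k+1}$. Also $a_j+\delta^2/a_j\le CE_k$ for $j\le k$.

Set $b_1=0$ and $q_k=b_{k+1}-b_k$. Subtracting consecutive equations (7) gives, on $[\rho t_n,t_n]$ for any fixed $\rho\in(0,1)$,
$$\dot q_k=2(a_k-\delta^2/a_k)+o(E_k)+O(b_{k+1}\iota).\tag{14}$$

Pass to a subsequence along which each $\xi_m(t_n)$ converges in $[0,\infty]$. Call layer $k$ *saturated* if its limit is infinite. Since $\xi_{m+1}(t_n)/\xi_m(t_n)\to\infty$, the saturated layers are $1,\dots,j$ for some $0\le j<D$. For $k>j+1$ the limit is zero.

**Step 3: Unsaturated layers.** We prove by downward induction on $k>j$ that $a_k/\bar a_k\to1$ uniformly on $[\rho t_n,t_n]$, for every $\rho$. By (3) and the induction hypothesis, or because $a_D=1$, on these intervals
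$$a_{k+1}=(1+o(1))f,\qquad f(t):=2^{1-m}t^{-p_{m-1}}.$$
Since $\xi_m(t_n)$ is bounded, $E_k\asymp t^{-p_m}$. Hence $b_{k+1}\asymp t^{2^{-m}}$ and $b_k\le Ct^{2^{-m-1}}$, with constants independent of $\rho$. In particular $q_k=(1+o(1))f/a_k$.

Note that $\dot\xi_m=4\delta^2/f$. By (14), $Z=q_k^2$ satisfies the linear equation
$$\dot Z=(4+o(1))f-(1+o(1))\dot\xi_mZ+O(\iota)Z.$$
Solve it from time $\rho't_n$, where $0<\rho'<\rho$. Since $\xi_m$ is bounded,
$$Z(t)=(1+o(1))\int_0^t4f(v)e^{\xi_m(v)-\xi_m(t)}dv+O\big((\rho't_n)^{2^{1-m}}\big).$$
The last term accounts for both the initial value and the integral over $[0,\rho't_n]$. The full integral is of order $t^{2^{1-m}}$. Changing variables to $\xi_m(v)$ shows that it equals $(f(t)/\delta)^2F_m(\xi_m(t))^2$.

Let $n\to\infty$ and then $\rho'\to0$. We obtain $q_k=(1+o(1))fF_m/\delta$, and so $a_k=(1+o(1))\bar a_k$.

**Step 4: Saturated layers.** Suppose $j\ge1$. For $k\le j$, the ratio $\zeta_k=a_k/\delta$ is bounded above and below on $[t_n/2,t_n]$. We must show that $\zeta_k(t_n)\to1$.

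Put $Y_n=\bar a_{j+1}(t_n)/\delta\ge c$. Saturation of layer $j$ gives
$$\frac{Y_n}{\delta t_n}\le C\Big(\frac1{\delta t_n}+\frac1{\xi_{D-j}(t_n)}\Big)\to0.$$
So any window of length $O(Y_n/\delta)$ ending at $t_n$ has length $o(t_n)$. By Step 3, $a_{j+1}/\delta=(1+o(1))Y_n$ on such windows. After passing to a subsequence, there are two cases.

*Case A: $Y_n\to Y<\infty$.* Use the time $\vartheta=2\delta(t-t_n)\le0$. The functions $q_1,\dots,q_j$ are bounded. By (14), on bounded $\vartheta$-intervals they differ by $o(1)$ from uniformly Lipschitz functions. Along a subsequence they converge locally uniformly. So do
$$b_{k+1}=q_1+\dots+q_k\qquad\text{and}\qquad\zeta_k=\frac{a_{j+1}/\delta}{b_{k+1}\cdots b_{j+1}}.$$
The limit solves
$$(b_{k+1}-b_k)'=\zeta_k-\zeta_k^{-1},\qquad b_{k+1}=\zeta_{k+1}/\zeta_k,\qquad b_1=0,\quad\zeta_{j+1}=Y$$
on $(-\infty,0]$, with all $\zeta_k$ bounded above and below.

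For $\Psi=\sum_{k\le j}(\zeta_k+\zeta_k^{-1}-2)\ge0$, summation by parts gives
$$\Psi'=\sum_{k=1}^j(b_{k+1}-b_k)'(\log\zeta_k)'=-\sum_{k=2}^{j+1}\frac{(b_k')^2}{b_k}.$$
Since $\Psi$ is bounded, there is a sequence $\vartheta\to-\infty$ along which all $b_k'$ tend to zero. Along it, $\zeta_k\to1$ and $\Psi\to0$. As $\Psi$ is nonnegative and nonincreasing, it vanishes identically. Thus $\zeta_k(t_n)\to1$ for all $k\le j$.

*Case B: $Y_n\to\infty$.* Since $b_j=O(1)$, we have $g:=q_j/Y_n=1/\zeta_j+o(1)$ on the windows above. Use the time $\vartheta=2\delta(t-t_n)/Y_n$. The last term of (14) changes $g$ by $O(\int\iota)=o(1)$. As in Case A, subsequential limits of $g$ exist, and they solve
$$g'=1/g-g$$
on $(-\infty,0]$, with $g$ bounded above and below. Every solution satisfies $g^2-1=\text{const}\cdot e^{-2\vartheta}$, so boundedness forces $g\equiv1$.

Hence $\zeta_j\to1$ uniformly on these windows, and in particular on windows of length $O(1/\delta)$. The argument of Case A now applies to layers $1,\dots,j-1$, with $Y=1$.

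In both cases $\Delta(t_n,\delta_n)\to0$, which is the required contradiction. ∎

### A.5 Proof of Theorem 1

Lemma 2 gives global existence and $T_D=d\beta_{D-1}=O(1)$. Proposition 1 and Theorem 2 give (4).

For fixed $\sigma>0$, the bounds on $\beta_k$ and $\alpha_k$ bound $B_k$ and $A_k=VB_k^{-1}$, so the trajectory is bounded. The proof that $G\to0$ applies to any fixed $\sigma$, so all limit points minimize $S$. By (1), $T(t)\to T_\infty$. ∎

### A.6 Proofs of the corollaries

**Corollary 1.** We have $\xi_m(\lambda t)\asymp t^{1/\chi_m}/\kappa$. Insert the two limits (3) into (4). When every $\xi_m$ is small, $T_{D-m}\sim2^mT_\circ(\lambda t)^{p_m}$, and the term $m=D-1$ dominates. At $t=\kappa^\chi$, $F_m$ tends to $1$ if $\chi_m<\chi$ and to $0$ otherwise. ∎

**Corollary 2.** Expanding $e^v$ in the definition of $F_m$ gives
$$F_m(\xi)^2=(2^m-1)\xi e^{-\xi}+e^{-\xi}\sum_{i\ge1}\frac{\xi^{i+1}}{i!\,(i+1-\gamma_m)}.$$
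The first term has maximum $(2^m-1)/e$. The second lies in $[0,2]$, since $i+1-\gamma_m\ge(i+1)/2$. This proves (6).

Bounded times contribute $T=O(1)$. At large times the $\xi_m$ are separated by diverging factors. So the subsequential limits of $(D-1)T/T_\infty$ are exactly the numbers
$$(D-1-m)+F_m(\xi),\qquad1\le m\le D-1,\quad0\le\xi\le\infty.$$
They are traversed in order of decreasing $m$ and increasing $\xi$. This gives the formula for $\Omega_D$. It also gives a fall arbitrarily close to $(F_m^*-1)T_\infty/(D-1)$ for each $m\ge2$, followed by the next rise.

Finally, $F_1^*=1$. For $m=2,\dots,7$, the upper bound in (6) is below $3.2,\ 4.6,\ 7.6,\ 13.5,\ 25.2,\ 48.8$ respectively, so $F_m^*<m$. For $m\ge8$ we have $(2^m-1)/e>m^2$, so $F_m^*>m$. The asymptotics of $\Omega_D$ follow from (6). ∎

**Corollary 3.** Let $k=D-m+1$. By (11), $W_k=z_ky_{k-1}^T+O(1)$. Also $\|W_k\|^2\ge w_k^2=rb_k\ge c$ at large times. Therefore
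$$\|W_k\|^2\asymp b_k\asymp\frac{\delta+t^{-p_{m-1}}}{\delta+t^{-p_m}}.$$
Up to constants, the right side is largest at $t^{-p_m}=\delta$. Its order there is $\delta^{-1/(2^m-1)}\asymp\kappa^{1/(2^{m+1}-2)}$. Bounded times contribute $O(1)$. ∎
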